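# Closing the Loop in Deterministic Symmetric Positive Semidefinite Matrix Completion

Claude

*Autonomous unpublished manuscript*

## Abstract

We study exact recovery of a rank $r$ symmetric positive semidefinite (SPSD) matrix from noiseless principal submatrices, each of rank $r$. If the submatrices form a chain, every overlap must have rank $r$. We determine what is gained by closing the chain into a ring, in which only neighbors overlap and no index lies in three submatrices. Suppose the $l$th overlap falls $d_l$ indices short of $r$. The ring determines almost every matrix, among SPSD matrices of all ranks, if and only if $d_l+d_j\le r$ for all $l\ne j$ and $\sum_l d_l<2r$. Affine rigidity allows only $\sum_l d_l\le r$.

The result rests on a sufficient condition for arbitrary patterns, under which we give an exact algorithm that runs in polynomial time for rational matrices. When no index lies in three submatrices, this condition holds almost everywhere exactly when a forest packing condition does. For rings, we also find the exact condition for almost sure uniqueness among completions of rank $r$. Finally, for Gaussian factors, positivity alone fails on a ring with probability tending to one as $\sum_l d_l\ge 480r$ grows.

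## 1 Introduction

A covariance or kernel matrix is often measured one group of variables at a time. A calcium imaging experiment, for example, records overlapping groups of neurons in separate sessions [2]. The data are then principal submatrices, or *blocks*, of an SPSD matrix $A$. If $A$ has low rank $r$, one can hope to fill in the rest.

Bishop and Yu [1] showed that this is possible when the blocks can be ordered so that each meets its predecessors in a submatrix of rank $r$. Under rank assumptions on the blocks, they also proved that overlaps of rank $r$ are necessary for a chain or a star [1, Corollaries 7 and 8 of the supplement]. Neither pattern has a cycle. We ask what happens when the last block of a chain overlaps the first. A deficient overlap leaves a rotation between two blocks undetermined, but around a ring these rotations must multiply to the identity. How much overlap does that constraint replace?

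We answer this question for almost every $A$, with and without a rank constraint on the completion. The table gives the answer for $r\ge2$ and a ring of $k\ge4$ blocks, each of at least $r$ indices, whose overlaps are disjoint and have $r-d$ indices each.

| Guarantee for almost every $A$ | Exact condition | Overlap needed, $r=100$, $k=4$ | Overlap needed, $r=100$, $k=10$ |
|---|---|---|---|
| Sequential ordering [1] | $d=0$ | 100 | 100 |
| Affine rigidity [5–7] | $kd\le r$ | 75 | 90 |
| Unique SPSD completion (Theorem 3) | $kd<2r$ | 51 | 81 |
| Unique rank $r$ SPSD completion (Theorem 5) | $kd(d-1)<r(r-1)$ | 50 | 69 |

The third row reflects a principle that is not special to rings. Earlier linear methods require the blocks to determine the column space of $A$ through linear equations. We show that these equations may leave up to $r-1$ spurious dimensions, provided an analogous bound holds inside every subspace of the latent space (Theorem 1). When no index lies in three blocks, Theorem 2 turns this into a combinatorial test valid for almost every $A$.

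### 1.1 Related work

Later methods align blocks along a spanning tree of overlaps of size at least $r$ [3], or refine such an alignment using all overlaps [4]. The most general explicit condition we know for efficient exact recovery from blocks is affine rigidity [5–7]. Theorem 1 strictly weakens it.

Uniqueness with and without a rank constraint corresponds to global and universal rigidity [8–10]. Stress matrices certify universal rigidity for individual instances [9, 10], but do not say which overlap sizes suffice. The case $r=2$ with overlaps of one index is the classical cycle completion problem [11]. Euclidean rings with every $d_l=2$ are body-hinge frameworks, whose generic global rigidity was characterized in [12]; see also the six-block example in [13]. Theorem 5 agrees with that characterization and allows arbitrary $d_l$.

We borrow several ideas. The number $2r$ appears, for a related reason, in Scott's inequality for matrices whose product is the identity [14]. Our algorithm searches for a large subspace on which several quadratic forms vanish, as in the attack of Kipnis and Shamir [15], and it uses the algorithm of [16] to do so. The proofs also use forest decompositions [17], dimension counts for generic subspaces [18], the differentiation and degree arguments of [19, 20], and a symplectic area form like that of [21].

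## 2 Preliminaries

Let $r\ge1$, and write $A=CC^T$ with $C\in\mathbb R^{n\times r}$ and $x_i=C(i,:)^T$. Given $\rho_1,\dots,\rho_k\subseteq[n]$ with $k\ge2$, we observe the blocks $A_l=A(\rho_l,\rho_l)$ without noise. We assume the following throughout.

**A1.** $\bigcup_l\rho_l=[n]$.

**A2.** $\operatorname{rank}\{A_l\}=r$ for every $l$.

"Almost every $C$" refers to Lebesgue measure. In such statements A2 amounts to $|\rho_l|\ge r$.

A *completion* is an SPSD matrix with the observed blocks. We call $A$ *SPSD-determined* if it is the only completion, and *rank-determined* if it is the only completion of rank $r$. In the first case, recovering $A$ is a semidefinite feasibility problem.

Define the *flex space*
$$\mathcal F=\{(a_1,\dots,a_k)\in(\mathbb R^r)^k:\ \langle a_l-a_j,x_i\rangle=0\text{ whenever }i\in\rho_l\cap\rho_j\}.$$
It contains the $r$-dimensional space $\mathcal C$ of constant tuples. *Affine rigidity* is the condition $\mathcal F=\mathcal C$. It holds whenever an ordering as in [1] exists.

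We write $M^+$ for the pseudoinverse of $M$. An *isometry* is a matrix $Q$ with $r$ columns and $Q^TQ=I$.

## 3 Recovery without a sequential ordering

### 3.1 A sufficient condition and an algorithm

Affine rigidity gives $\dim(\mathcal F\cap T^k)=\dim T$ for every subspace $T$. We allow almost twice as much.

**A3.** $\dim(\mathcal F\cap T^k)<2\dim T$ for every nonzero subspace $T\subseteq\mathbb R^r$.

**Algorithm 1** (input: the sets $\rho_l$ and blocks $A_l$)

1. Compute $N\in\mathbb R^{n\times q}$ whose columns are a basis of $\{f\in\mathbb R^n: f(\rho_l)\in\operatorname{range}A_l\text{ for all }l\}$. Put $N_l=N(\rho_l,:)$.
2. Form $\Delta_l=N_l^TA_l^+N_l-N_1^TA_1^+N_1$ for each $l$.
3. Find a subspace $E\subseteq\mathbb R^q$ maximizing $\dim E-\dim\sum_l\Delta_lE$.
4. Let the columns of $B$ be a basis of $NE$, and put $B_1=B(\rho_1,:)$. Return $\hat A=B(B_1^TA_1^+B_1)^{-1}B^T$.

Step 3 is the shrunk subspace problem. For rational square matrices $\Delta_l$, a maximizer among rational subspaces can be computed in deterministic polynomial time [16].

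**Theorem 1.** *Under A1–A3, $A$ is SPSD-determined and Algorithm 1 returns $A$. If $A$ is rational, the algorithm can be run exactly in deterministic time polynomial in the size of its input.*

### 3.2 Patterns with pairwise overlaps

Condition A3 ranges over all subspaces, but it becomes combinatorial under one more assumption.

**A4.** No index lies in three blocks.

The *overlap multigraph* $G$ has the blocks as vertices and one edge for each shared index. For a partition $\mathcal P$ of the blocks, let $e(\mathcal P)$ count the edges joining different classes.

**Theorem 2.** *Under A1, A2 and A4, the following are equivalent.*

*(a) A3 holds for almost every $C$.*

*(b) $G$ is $r$-edge-connected and contains $r$ edge-disjoint forests with more than $r(k-2)$ edges in total.*

*(c) Every partition $\mathcal P$ into $p\ge2$ classes has $e(\mathcal P)\ge r$ and $e(\mathcal P)>r(p-2)$.*

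Affine rigidity would require $r$ edge-disjoint spanning trees, with $r(k-1)$ edges in total [17]. Theorem 2 allows $r-1$ of these edges to be missing. For $k=3$, edge-connectivity alone implies (c). The same is true for $k=4$ unless every block shares exactly $r$ indices.

## 4 Rings

The blocks form a *ring* if $k\ge3$, A4 holds, and $\rho_l\cap\rho_j=\emptyset$ for distinct $l,j$ unless $j\equiv l\pm1\pmod k$. Put
$$\iota_l=\rho_l\cap\rho_{l+1},\qquad d_l=\max\{r-|\iota_l|,0\},\qquad D=\sum_l d_l .$$
Removing two overlaps disconnects the ring, which leads to the following condition.

**A5.** $d_l+d_j\le r$ for all $l\ne j$.

### 4.1 Completions of any rank

**Theorem 3.** *For a ring satisfying A1 and A2, $A$ is SPSD-determined for almost every $C$ if and only if A5 holds and $D<2r$. In that case Algorithm 1 returns $A$ for almost every $C$. If $D\ge2r$, there is a nonempty open set of $C$ for which $A$ is not SPSD-determined.*

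In particular, the strict inequality in Theorem 2(c) cannot be relaxed while keeping uniqueness.

The theorem can also be applied locally. Place blocks on a rectangular grid with both sides at least two. Suppose A4 holds, horizontal and vertical neighbors share $s$ indices, and no other blocks overlap. Every $2\times2$ square is then a ring. By Theorem 3 and Lemma 1, $s>r/2$ makes almost every $A$ SPSD-determined. If $s<r/2$, a corner block can be reflected and recovery is impossible. A sequential ordering needs $s\ge r$.

For larger $D$, failure is typical.

**Theorem 4.** *Consider a ring satisfying A1 and A2 with $D\ge480r$, and let $C$ have independent standard Gaussian entries. With probability at least $1-60\exp(-\lfloor D/30\rfloor/32)$, $A$ is not SPSD-determined.*

### 4.2 Completions of rank $r$

If at most one $d_l$ is nonzero, Theorem 3 already gives uniqueness. The next theorem covers all other rings.

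**Theorem 5.** *Consider a ring satisfying A1 and A2 in which at least two of the $d_l$ are nonzero. If A5 holds and*
$$\sum_l\binom{d_l}{2}<\binom r2, \tag{1}$$
*then $A$ is rank-determined for almost every $C$. Otherwise, for almost every $C$, it is not rank-determined.*

Thus, for Gaussian factors and a long ring with equal overlaps, positivity tolerates a shortfall of order $r/k$ per overlap. The rank constraint tolerates a shortfall of order $r/\sqrt k$.

## 5 Discussion

Closing a chain into a ring lets the overlaps fall short by $2r-1$ indices in total, subject to A5, and almost every rational-input instance covered by A3 is solved exactly in polynomial time. Here "almost every" refers to A3, which holds outside a null set of factors.

Several questions remain. Our results concern noiseless data, and we give no error bound for Algorithm 1 under noise. Condition A3 is exact for rings in the sense of Theorem 3, but it is not necessary for general patterns: a $2\times3$ grid with $r=7$ and $s=4$ is SPSD-determined almost everywhere and violates Theorem 2(c). Theorems 3 and 4 place the Gaussian transition between $D=2r$ and a constant multiple of $r$, and we do not know the constant. We also know no efficient algorithm for the whole range (1).

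## A Proofs of the Main Results

We use two standard facts [22]. Let $\mathcal I\subseteq X\times Y$ be semialgebraic, where $X$ is a Euclidean space or a product of Grassmannians.

- If the projection of $\mathcal I$ to $X$ has positive measure, it has a smooth section over some nonempty open set.
- For almost every point of $X$, the fiber of $\mathcal I$ is empty or has dimension at most $\dim\mathcal I-\dim X$.

For a ring, put $V_l=\{x_i:i\in\iota_l\}^\perp$. By Lemma 1, both kinds of uniqueness depend only on $V=(V_1,\dots,V_k)$. The overlaps are disjoint, so for Gaussian $C$ the $V_l$ are independent, uniformly distributed subspaces of dimensions $d_l$. We may therefore replace "almost every $C$" by "almost every $V$".

### A.1 Proof of Theorem 1

*Proof.* We first prove uniqueness. Take a completion and its isometries $Q_l$ from Lemma 1. Let $H=\sum_l\operatorname{range}(Q_l-Q_1)$, and let $\Pi$ be the orthogonal projector onto $H$. We must show that $H=0$.

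The matrix $(I-\Pi)Q_l$ does not depend on $l$. Neither, therefore, does
$$Q_l^T\Pi Q_l=I-Q_l^T(I-\Pi)Q_l .$$
Let $T$ be the range of this matrix. Then $T=Q_l^TH$ for every $l$, so $\dim T\le\dim H$. If $T=0$, then $\Pi Q_l=0$ for all $l$, which gives $H=0$.

Suppose $T\neq0$. For $c\in T$ and $h\in H$, the tuple $(c+Q_l^Th)_l$ lies in $\mathcal F\cap T^k$, because $Q_lx_i=Q_jx_i$ on shared indices. If the tuple is zero, then $(Q_l-Q_1)^Th=0$ for all $l$. This forces $h=0$ and then $c=0$. Hence
$$\dim(\mathcal F\cap T^k)\ge\dim T+\dim H\ge2\dim T,$$
contradicting A3.

We now turn to the algorithm. By A1 and A2, the rule $f(i)=\langle a_l,x_i\rangle$ for $i\in\rho_l$ identifies $\mathcal F$ with the space in step 1. It identifies $\mathcal C$ with $\operatorname{range}A$. For $C_l=C(\rho_l,:)$ we have $C_l^TA_l^+C_l=I$, so $\Delta_l$ represents the bilinear form
$$\Delta_l(a,a')=\langle a_l,a_l'\rangle-\langle a_1,a_1'\rangle .$$
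For a subspace $E\subseteq\mathcal F$, let $E'$ be its annihilator under all these forms. The objective in step 3 equals $\dim E+\dim E'-q$.

Put $T(E)=\operatorname{span}\{a_l-a_1:a\in E,\ l\in[k]\}$ and $\nu(E)=\dim E-\dim(E\cap\mathcal C)$. The map $a\mapsto(a_l-a_1)_l$ embeds $E/(E\cap\mathcal C)$ in the tuples of $\mathcal F\cap T(E)^k$ with first entry zero. So A3 gives $\nu(E)\le\dim T(E)$, with strict inequality unless $E\subseteq\mathcal C$. The same holds for $E'$.

The common entry of a constant tuple in $E$ is orthogonal to $T(E')$, and vice versa. Therefore
$$\dim(E\cap\mathcal C)+\nu(E')\le r,\qquad \dim(E'\cap\mathcal C)+\nu(E)\le r .$$
Adding gives $\dim E+\dim E'\le2r$, and equality forces $E=E'=\mathcal C$. For $E=\mathcal C$ we have $E'\supseteq\mathcal C$, so equality is attained.

Thus $\mathcal C$ is the unique maximizer, and $B=CM$ for an invertible $M$. Step 4 returns $CM(M^TM)^{-1}M^TC^T=A$. If $A$ is rational, this maximizer is a rational subspace, so [16] finds it. The other steps are rational linear algebra. ∎

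### A.2 Proof of Theorem 2

*Proof.* By the matroid union theorem [23], the largest union of $r$ forests in $G$ has $\min_{\mathcal P}\{e(\mathcal P)+r(k-|\mathcal P|)\}$ edges. Hence (b) and (c) are equivalent.

Assume (a), and take a partition into $p\ge2$ classes. The flexes that are constant on each class form a space of dimension at least $rp-e(\mathcal P)$. Taking $T=\mathbb R^r$ in A3 gives $e(\mathcal P)>r(p-2)$. If $e(\mathcal P)<r$, choose a line $T$ orthogonal to the vectors $x_i$ of all crossing edges. Then $\dim(\mathcal F\cap T^k)\ge p\ge2$, contradicting A3. This proves (c).

Now assume (b), and let $U$ be the union of the forests. Orient each edge $i$ from a block $u(i)$ to a block $v(i)$. For $J\in\mathbb R^{r\times t}$, let $R_J$ be the matrix, with one row per edge, of the map
$$(b_1,\dots,b_k)\in(\mathbb R^t)^k\ \mapsto\ \big(x_i^TJ(b_{u(i)}-b_{v(i)})\big)_i .$$
If $J$ has independent columns spanning $T$, then $\ker R_J\cong\mathcal F\cap T^k$.

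The rows of $R_I$ indexed by $U$ are independent when $x_i$ is the $j$th coordinate vector on the $j$th forest. They are therefore independent for almost every $C$. We restrict to such $C$ for which, in addition, any $r$ rows of $C$ are independent. Then $\dim\mathcal F\le rk-|U|<2r$, so A3 holds for $T=\mathbb R^r$. If $k=2$, edge-connectivity gives $\mathcal F=\mathcal C$. We may thus assume $k\ge3$.

Suppose A3 fails on a set of positive measure. Then for some $1\le t<r$ there are, on an open set of $C$, smooth functions $J\in\mathbb R^{r\times t}$ of rank $t$ and $B_1=0,B_2,\dots,B_k\in\mathbb R^{t\times t}$ with
$$\bigcap_l\ker B_l=0,\qquad x_i^TJM_i=0\ \text{ for every edge }i, \tag{2}$$
where $M_i=B_{u(i)}-B_{v(i)}$. Indeed, the columns of $(B_l)_l$ can be taken to be $t$ independent elements of $\ker R_J$ with first entry zero. Fix a point of this open set. We will bound the ranks of the $M_i$ from both sides.

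*Upper bound.* Let $U_0$ index any row basis of $R_J$. For each edge $f\notin U_0$, there is a row dependency $\omega^f$ of $R_J$ supported on $U_0\cup\{f\}$, with $\omega^f_f=1$.

Move $C$ with velocities $\dot x_i$ that vanish on $U_0$ and are otherwise arbitrary. Differentiate (2) and sum with weights $\omega^f_i$. The terms containing $\dot M_i$ cancel because $\omega^f$ is a row dependency. This leaves
$$\dot x_f^TJM_f=-\sum_i\omega^f_i\,x_i^T\dot JM_i\qquad(f\notin U_0).$$
As the velocities vary, the left sides together fill a space of dimension $\sum_{f\notin U_0}\operatorname{rank}M_f$. The right sides are linear in $\dot J$. They vanish when $\dot J=JL$ with $L\in\mathbb R^{t\times t}$, again because $\omega^f$ is a row dependency. Hence
$$\sum_{f\notin U_0}\operatorname{rank}M_f\le t(r-t). \tag{3}$$

*Choice of $U_0$.* Extend the columns of $J$ to a basis by vectors $g_1,\dots,g_{r-t}$. After a change of coordinates, $R_I$ becomes $[R_J\,|\,R_{g_1}\,|\cdots|\,R_{g_{r-t}}]$.

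Apply Laplace expansion to a nonzero maximal minor on the rows $U$. It partitions $U$ into a set independent in $R_J$ and sets $F_j$ independent in $R_{g_j}$. Each $F_j$ is a forest, since the rows of $R_{g_j}$ are multiples of rows of the incidence matrix of $G$.

Extend the first set to a row basis $U_0$ of $R_J$, and delete the edges of $U_0$ from the $F_j$. Since $\dim\ker R_J\ge2t$, we have $|U_0|\le t(k-2)$. The disjoint forests that remain satisfy
$$\sum_{j=1}^{r-t}|F_j|=|U\setminus U_0|>(r-t)(k-2). \tag{4}$$

*Lower bound.* Give edge $i$ the weight $\operatorname{rank}M_i$. Let $\phi(m)$ be the least weight of a forest with $m$ edges. By the greedy algorithm, $\phi$ is convex on $\{0,\dots,k-1\}$, and $\phi(0)=0$.

We claim that $\phi(k-2)\ge t$. A forest with $k-2$ edges divides the $k$ vertices into two components. Suppose $M_iz=0$ on all its edges. Then the flex $(JB_lz)_l$ is constant on each component. The difference of its two values is orthogonal to at least $r$ of the $x_i$, so it is zero. Since $B_1=0$, (2) gives $z=0$. The ranks on the forest therefore sum to at least $t$.

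Convexity now gives $\beta=\phi(k-2)-\phi(k-3)>0$ and $\phi(m)\ge t+\beta(m-k+2)$ for all $m$. By (4), the forests $F_j$ have total weight greater than $t(r-t)$. This contradicts (3). ∎

### A.3 Proof of Theorem 3

*Proof.* Suppose A5 holds and $D<2r$. A partition into $p\ge2$ classes cuts a set $L$ of at least $p$ overlaps, so $e(\mathcal P)\ge\sum_{l\in L}(r-d_l)$. This is at least $r$ by A5. It exceeds $r(p-2)$ because $D<2r$. Theorems 1 and 2 now apply.

If A5 fails, two subspaces $V_l,V_j$ share a nonzero vector. Take $W_l=W_j$ to be the reflection along that vector, and take all other $W$'s to be $I$. By Lemma 1, $A$ is not even rank-determined.

Finally, suppose $D\ge2r$. Read indices modulo $2r$, and let $\epsilon_j$ be the coordinate vector of $\mathbb R^r$ numbered $j$ modulo $r$. Take any $v_1,\dots,v_{2r}$ sufficiently close to $\epsilon_1,\dots,\epsilon_{2r}$. Let $y_i$ be the unit vector near $\epsilon_i$ that is orthogonal to $v_{i+1},\dots,v_{i+r-1}$.

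In the Gram matrix of the $y_i$, replace each entry $(i,i+r)$ by zero. The result is close to the identity, so it is the Gram matrix of a basis $y_1',\dots,y_{2r}'$ of $\mathbb R^{2r}$. Define $P_j$ by
$$P_jy_i=y_i'\qquad(j-r<i\le j).$$
No two of these indices differ by $r$, so $P_j$ is an isometry. The maps $P_j$ and $P_{j-1}$ agree on $y_{j-r+1},\dots,y_{j-1}$, which span $v_j^\perp$. The $2r$ maps $P_j$ have different ranges.

Choose $0=j_1\le\dots\le j_{k+1}=2r$ with $j_{l+1}-j_l\le d_l$. Suppose $V_l$ contains $v_j$ for $j_l<j\le j_{l+1}$. Then the isometries $Q_l=P_{j_l}$ satisfy the ring conditions of Lemma 1. They are not all equal, since every $d_l\le r$.

It remains to see that this happens on an open set. For each $l$, fix a $d_l$-dimensional coordinate subspace containing the $\epsilon_j$ with $j_l<j\le j_{l+1}$. For any $V_l$ near it, take $v_j$ to be the projection of $\epsilon_j$ onto $V_l$. This gives a nonempty open set of $V$, and hence of $C$. ∎

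### A.4 Proof of Theorem 4

*Proof.* Draw independent standard Gaussian vectors $v_1,\dots,v_D\in\mathbb R^r$. Put $j_l=d_1+\dots+d_{l-1}$, and let $V_l$ be the span of the $v_j$ with $j_l<j\le j_{l+1}$. This gives $V$ the required distribution.

Separately, divide the sequence into 30 consecutive groups, each of size at least $\lfloor D/30\rfloor\ge16r$. The singular values of an $r\times m$ standard Gaussian matrix with $m\ge r$ lie within $\sqrt r+\tau$ of $\sqrt m$, except with probability at most $2e^{-\tau^2/2}$ [24]. Take $\tau=\sqrt m/4$ for a group of size $m$. With the probability stated in the theorem, every group's matrix $\sum_jv_jv_j^T$ then has condition number at most 9.

Lemmas 2 and 3 give isometries $P_0,\dots,P_D=P_0$ with $P_j-P_{j-1}=h_jv_j^T$, where the $h_j$ are not all zero. Put $Q_l=P_{j_l}$. These satisfy the ring conditions of Lemma 1. The vectors spanning each $V_l$ are almost surely independent, so $Q_{l+1}=Q_l$ for all $l$ would force every $h_j=0$. Hence there is a second completion. ∎

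### A.5 Proof of Theorem 5

*Proof.* Let $\mathfrak{so}(V_l)$ denote the skew matrices that vanish on $V_l^\perp$. Given $W_1,\dots,W_k$, write $Q_l=W_1\cdots W_{l-1}$.

*Sufficiency.* Assume A5 and (1), and put $\delta=\binom r2-\sum_l\binom{d_l}2\ge1$. Suppose uniqueness fails on a set of positive measure. By Lemma 1, on some open set of $V$ there are smooth functions $W_l\in O(V_l)$, not all equal to $I$, whose product is $I$. Fix a point of this set at which the conclusion of Lemma 5 holds.

Let $\mathcal L$ be the orthogonal complement of $\sum_lQ_l\,\mathfrak{so}(V_l)Q_l^T$ in the skew matrices. Then $\dim\mathcal L\ge\delta$. Take $\Lambda\in\mathcal L$ and put $\Lambda_l=Q_l^T\Lambda Q_l$.

For a skew matrix $\Theta$, move one subspace along $e^{s\Theta}V_j$ and keep the others fixed. At $s=0$ we have $\dot W_lW_l^T\in\mathfrak{so}(V_l)$ for $l\ne j$, while
$$\dot W_jW_j^T\in\Theta-W_j\Theta W_j^T+\mathfrak{so}(V_j).$$
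Differentiating the product gives $\sum_lQ_l\dot W_lW_l^TQ_l^T=0$. Pairing this with $\Lambda$ gives
$$\langle\Lambda_j-W_j^T\Lambda_jW_j,\Theta\rangle=0 .$$
Since $\Theta$ is arbitrary, $\Lambda_j=W_j^T\Lambda_jW_j=\Lambda_{j+1}$. This holds for every $j$. Therefore all $\Lambda_j$ equal $\Lambda$, and $\Lambda$ commutes with every $W_j$.

Moreover $\Lambda\perp\mathfrak{so}(V_j)$, which means $\Lambda V_j\subseteq V_j^\perp$. The range of $\Lambda(W_j-I)=(W_j-I)\Lambda$ thus lies in $V_j^\perp\cap V_j=0$. So $\ker\Lambda$ contains $\operatorname{range}(W_j-I)\subseteq V_j$.

At least two of the $W_j$ differ from $I$, because their product is $I$. Every nonzero element of $\mathcal L$ therefore belongs to the set described in Lemma 5. That set has dimension less than $\delta$, a contradiction.

*Necessity.* Failure of A5 was treated in Section A.3. Suppose A5 holds and (1) fails. Since two of the $d_l$ are nonzero, every $d_l\le r-1$.

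For fixed $V$, let $\mu$ be the product map from $\mathcal M=\prod_lSO(V_l)$ to $SO(r)$. We claim that for Haar-almost every $W\in\mathcal M$ there is $W'\ne W$ with $\mu(W')=\mu(W)$.

The manifold $\mathcal M$ is compact and connected, and $\mu$ is analytic. So its differential has maximal rank on an open set of full measure. If this rank is less than $\dim\mathcal M$, the claim follows from the constant rank theorem.

Otherwise $\dim\mathcal M=\dim SO(r)$, and $\mu$ is a local diffeomorphism almost everywhere. By Sard's theorem, $\mu(W)$ is then a regular value for almost every $W$. Rotating each $V_l$ into a common hyperplane deforms $\mu$ to a map that is not onto. Its degree modulo two is therefore zero, and regular fibers have an even number of points. This proves the claim.

Now draw $V$ uniformly, and then draw $W$ from Haar measure on $\mathcal M$. The matrix $Q_l$ depends only on the pairs $(V_j,W_j)$ with $j<l$. Hence the subspaces $\tilde V_l=Q_lV_l$ are again independent and uniform. Almost surely $W'$ exists, and the matrices
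$$\tilde W_l=Q_lW_l'W_l^{-1}Q_l^{-1}\in O(\tilde V_l)$$
are not all $I$. Their product telescopes to $\mu(W')\mu(W)^{-1}=I$. By Lemma 1, uniqueness fails for almost every $\tilde V$. ∎

## B Technical Results

**Lemma 1.** *Under A1 and A2, the completions of rank at most $R$ are the Gram matrices of the vectors $x_i'=Q_lx_i$, $i\in\rho_l$, where $Q_1,\dots,Q_k\in\mathbb R^{R\times r}$ are isometries with $Q_lx_i=Q_jx_i$ for $i\in\rho_l\cap\rho_j$. The completion equals $A$ if and only if all the $Q_l$ are equal.*

*For a ring, the conditions say that $Q_{l+1}=Q_l$ on $V_l^\perp$. Let $O(V_l)$ be the group of orthogonal matrices fixing $V_l^\perp$ pointwise. Then $A$ is rank-determined if and only if $W_1\cdots W_k=I$ with $W_l\in O(V_l)$ forces every $W_l=I$.*

*Proof.* Write a completion as the Gram matrix of vectors $x_i'\in\mathbb R^R$. On block $l$, the $x_i$ span $\mathbb R^r$ and have the same inner products as the $x_i'$. So a unique isometry $Q_l$ sends $x_i$ to $x_i'$ there. The converse is immediate.

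By A2, the completion agrees with $A$ on $\rho_l\times\rho_j$ exactly when $Q_l^TQ_j=I$. For isometries this means $Q_l=Q_j$. For the last statement, take $R=r$ and $W_l=Q_l^TQ_{l+1}$. ∎

For the next two lemmas, fix $v_1,\dots,v_D\in\mathbb R^r$ with $D>r$. For symmetric $Y$, define
$$K=\Big\{z\in\mathbb R^D:\sum_jz_jv_j=0\Big\},\qquad \alpha(Y)=\sum_{i<j}Y_{ij}\,(v_iv_j^T-v_jv_i^T).$$

**Lemma 2.** *Suppose some SPSD matrix $Y$ with range $K$ has $\alpha(Y)=0$. Then there are isometries $P_0,\dots,P_D=P_0$ with $P_j-P_{j-1}=h_jv_j^T$, where the vectors $h_j$ are not all zero.*

*Proof.* Write $Y=Z^TZ$, where the rows of $Z=[\zeta_1,\dots,\zeta_D]$ are a basis of $K$. Define
$$B_j=\sum_{i\le j}\zeta_iv_i^T,\qquad w_j=-\tfrac12(B_j+B_{j-1})^T\zeta_j,\qquad F_j=\sum_{i\le j}w_iv_i^T .$$
Then $B_0=B_D=0$. Comparing increments gives $F_j+F_j^T=-B_j^TB_j$ for every $j$. Expanding gives $F_D-F_D^T=-\alpha(Y)=0$. Together these show that $F_D=0$.

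The rows of $[w_1,\dots,w_D]$ therefore lie in $K$. So there is a matrix $M$ with $w_j=M\zeta_j$, and hence $F_j=MB_j$, for all $j$.

For small $\eta>0$, the matrix $L=(\eta I-\eta^2M^TM)^{1/2}$ is real and invertible. Put
$$P_j=\begin{bmatrix}I+\eta MB_j\\ LB_j\end{bmatrix}.$$
Then $P_j^TP_j=I+\eta(F_j+F_j^T+B_j^TB_j)=I$ and $P_D=P_0$. The increments have the required form, and the lower part of $h_j$ is $L\zeta_j$. These vectors are not all zero because $K\ne0$. ∎

**Lemma 3.** *Suppose $v_1,\dots,v_D$ can be divided into 30 consecutive groups whose matrices $S_g=\sum_{j\in\text{group }g}v_jv_j^T$ are invertible, with condition number at most 9. Then the hypothesis of Lemma 2 holds.*

*Proof.* The values $\alpha(Y)$, over SPSD $Y$ with range $K$, form a convex cone of skew matrices. Suppose it misses zero. Separating it from zero and passing to the closure gives a nonzero skew matrix $\Lambda$ with
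$$q(z)=\sum_{i<j}z_iz_j\,v_i^T\Lambda v_j\ge0\qquad\text{for all }z\in K .$$
We construct a random $z\in K$ with $\mathbb E\,q(z)<0$.

Let $H=(\Lambda^T\Lambda)^{1/2}$, which commutes with $\Lambda$. For a standard Gaussian vector $\xi$, put $a=H^{1/2}\xi$ and $b=\Lambda(H^+)^{1/2}\xi$. Then $\mathbb E\,aa^T=\mathbb E\,bb^T=H$ and $\mathbb E\,ba^T=\Lambda$.

Set $u_g=a\cos\theta_g+b\sin\theta_g$ with $\theta_g=2\pi g/30$. These vectors sum to zero, and
$$\mathbb E\,u_gu_g^T=H,\qquad \mathbb E\,u_g^T\Lambda u_h=-\sin(\theta_h-\theta_g)\,\|\Lambda\|_F^2 .$$
For $j$ in group $g$, put $z_j=v_j^TS_g^{-1}u_g$. The terms $z_jv_j$ of group $g$ sum to $u_g$, so $z\in K$.

Pairs from different groups contribute to $\mathbb E\,q(z)$ the amount
$$-\|\Lambda\|_F^2\sum_{g<h}\sin(\theta_h-\theta_g)=-15\cot(\pi/30)\,\|\Lambda\|_F^2 .$$
Let $X$ have the vectors of group $g$ as columns. By the Cauchy–Schwarz inequality, pairs within that group contribute at most
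$$\tfrac12\|X^TS_g^{-1}HS_g^{-1}X\|_F\,\|X^T\Lambda X\|_F\le\frac{\lambda_{\max}(S_g)}{2\lambda_{\min}(S_g)}\|\Lambda\|_F^2\le\tfrac92\|\Lambda\|_F^2 .$$
Since $\cot(\pi/30)>9$, we obtain $\mathbb E\,q(z)\le15\,(9-\cot(\pi/30))\|\Lambda\|_F^2<0$, a contradiction. ∎

**Lemma 4.** *Let $a_1,\dots,a_k$ be nonnegative integers, at least two of them nonzero. If $a_l+a_j\le t$ for all $l\ne j$ and $\sum_la_l\le2t$, then $\sum_l\binom{a_l}2<\binom t2$.*

*Proof.* If $\sum_la_l\le t$, the left side counts pairs inside disjoint subsets of a $t$-element set. It misses the pairs that join two of these subsets.

If $\sum_la_l>t$, it suffices to show that $\sum_la_l^2\le t^2$. This is clear when every $a_l\le t/2$. Otherwise the largest is $t-s$ with $s<t/2$. The others are at most $s$ and sum to at most $t+s$. Hence
$$\sum_la_l^2\le(t-s)^2+s(t+s)=t^2-s(t-2s)\le t^2 .\qquad∎$$

**Lemma 5.** *Assume A5, and suppose $\delta=\binom r2-\sum_l\binom{d_l}2\ge1$. Consider the nonzero skew matrices $\Lambda$ that satisfy $\Lambda V_l\subseteq V_l^\perp$ for all $l$, and whose kernel meets at least two of the $V_l$ nontrivially. For almost every $V$, this set is empty or has dimension less than $\delta$.*

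*Proof.* Classify pairs $(\Lambda,V)$ by the numbers $t=\dim\ker\Lambda$ and $a_l=\dim(V_l\cap\ker\Lambda)$. There are finitely many classes, and we may discard those that occur only for a null set of $V$. Fix a remaining class. Write $r-t=2h>0$ and $b_l=d_l-a_l$.

The image of $V_l$ in $\mathbb R^r/\ker\Lambda$ has dimension $b_l$. It is isotropic for the nondegenerate skew form induced by $\Lambda$, so $b_l\le h$. By A5, the $V_l$ almost always intersect pairwise in zero, so $a_l+a_j\le t$.

For a fixed $t$-dimensional subspace $Z$, the condition $\dim(V_l\cap Z)=a_l$ has codimension $a_l(2h-b_l)$ in the Grassmannian. The choice of $Z$ has $2ht$ parameters. Since the class occurs on a set of positive measure,
$$2ht\ge\sum_la_l(2h-b_l)\ge h\sum_la_l .$$
Thus $\sum_la_l\le2t$, and Lemma 4 applies.

The skew matrices with a $t$-dimensional kernel form a manifold of dimension $\binom r2-\binom t2$. For each such $\Lambda$, isotropy of the image of $V_l$ adds codimension $\binom{b_l}2$. For almost every $V$, the matrices $\Lambda$ in this class therefore form a set of dimension at most
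$$\binom r2-\binom t2-\sum_l\Big[a_l(2h-b_l)+\binom{b_l}2\Big]\ \le\ \delta+\sum_l\binom{a_l}2-\binom t2\ <\ \delta .$$
The first inequality uses $2h-b_l\ge b_l$ and $\binom{d_l}2=\binom{a_l}2+a_lb_l+\binom{b_l}2$. The second is Lemma 4. ∎
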